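\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cond}{Condition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hq}{\widehat q}
\newcommand{\hf}{\widehat f}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}

\title{Variational Inference for Sparse Deep Learning with Minimax Guarantees in Weak Norms and under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction theorems for variational deep learning bound the overall size of the error. They give nothing better for a particular feature of the regression function, and they say little when that function is hard to approximate. We strengthen the theorem of Bai, Song and Cheng (2020) in both respects for wide networks, keeping their spike-and-slab prior, mean-field family and untempered objective. First, in every direction that a small network can represent, the error of the variational posterior mean is at most a nearly parametric term plus the \emph{square} of the contraction rate. For an $\alpha$-H\"older function of $p$ variables, this gives the exact minimax rate $n^{-(\alpha+\beta)/(2\alpha+p)}$ in the norm dual to the $\beta$-H\"older ball, whenever $\beta\le\alpha$ and $\beta<p/2$. Second, under a sufficiently sparse prior, the variational posterior satisfies a random-design oracle inequality with leading constant one. It then attains the minimax excess risk over H\"older balls with $\alpha>p/2$ for every bounded regression function. The proofs rest on a way of adding a sparse network to a mean-field distribution at a cost that depends only on the network added.
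\end{abstract}

\section{Introduction}

A fitted network is often used to compute averages, such as the mean response in a subpopulation, a moment or a Fourier coefficient. These quantities can be estimated much faster than the regression function $f_0$ itself. An estimator with the optimal $L_2$ rate need not achieve this, since adding a constant of the size of its error leaves its $L_2$ rate unchanged. A second concern is that $f_0$ may be far from every sparse network. One then wants to predict almost as well as the best such network, which a bound by a multiple of the approximation error does not ensure.

\citet{Bai} study mean-field variational Bayes (VB) for deep networks under a spike-and-slab prior. Their main result, Theorem 4.1, bounds the posterior average of the squared Hellinger distance by
\begin{equation}\label{eq:old}
Cr_n^*(\log n)^{b}+C'(r_n^*+\xi_n^*),\qquad b>2,\quad C'\to\infty.
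\end{equation}
Here $r_n^*$ is the complexity of an oracle network and $\xi_n^*$ is its squared uniform approximation error. The theorem assumes $r_n^*\asymp\xi_n^*\to0$, uniform covariates and Gaussian noise. We show that the same procedure meets both of the above requirements when the network is wide.

\paragraph{Related work.}
Following \citet{SH} and \citet{Polson}, near-minimax contraction has been proved for many network priors and variational approximations \citep{Cherief,OhnLin,Castillo,Kong,Nguyen}. Oracle inequalities for Gibbs posteriors and generalized VB appear in \citet{Steffen} and \citet{OhnESA}. For least squares, \citet{Ou} and \citet{Nagler} removed the logarithmic factors from the $L_2$ rate. These results control a global loss up to a multiplicative factor. Even with the exact minimax rate, such a bound gives only $n^{-\alpha/(2\alpha+p)}$ for a linear functional of an $\alpha$-H\"older function. \citet{Wang} obtain Bernstein--von Mises theorems for certain functionals. They treat the exact posterior under a modified prior with a fully connected top layer.

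Simultaneous optimality for a function and its functionals is the plug-in property of \citet{Bickel}. \citet{Nickl} proves it for nonparametric maximum likelihood by perturbing the maximizer, and \citet{Liang} gives minimax rates in weak norms for density estimation. Under misspecification, procedures that select one element of a nonconvex class generally have slow excess risk \citep{JRT}. Fast rates are obtained through convexity, as for the fractional posteriors of \citet{BPY}, or through an explicit aggregation step \citep{Audibert,RST}.

The closest idea to ours is due to \citet{Blasiok}. They observe that a network minimizing a size-penalized population loss is multicalibrated, because otherwise a small network could be attached to improve it. We use this observation, together with the comparison along a segment that underlies the star algorithm of \citet{Audibert}.

\paragraph{Detailed contributions.}
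Our main result is Theorem~\ref{thm:main}. It allows any design distribution, sub-Gaussian noise and any nonzero 1-Lipschitz activation. Its consequences for H\"older classes are listed below, with $\|\cdot\|_{-\beta}$ denoting the norm dual to the $\beta$-H\"older ball. The middle column shows what an inequality of the form \eqref{eq:old} would give even if all logarithms were removed and $C'$ were constant.
\begin{center}
\begin{tabular}{lcc}
\toprule
Loss & From contraction & This paper\\
\midrule
$\|\cdot\|_{-\beta}$, with $\beta\le\alpha$ and $\beta<p/2$ & $n^{-\alpha/(2\alpha+p)}$ & $n^{-(\alpha+\beta)/(2\alpha+p)}$\\
$\|\cdot\|_{-\beta}$, with $\alpha,\beta>p/2$ & $n^{-\alpha/(2\alpha+p)}$ & $\sqrt{\log n/n}$\\
Excess risk, $\alpha>p/2$, any bounded $f_0$ & no convergence & $n^{-2\alpha/(2\alpha+p)}$\\
\bottomrule
\end{tabular}
\end{center}
The first and third rates are minimax. The second is the exact order for this procedure. We know of no earlier result of either kind for variational neural networks.

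The main obstacle is that a mean-field distribution may use every hidden unit with positive probability, which leaves no place to attach a network. Switching units off changes a loss of order $n$ by an amount that is hard to control. We instead inspect the inclusion variables of a few units sequentially and condition on the outcome. This preserves the mean-field form and the average loss, and it costs only the entropy of what was inspected.

\section{Preliminaries}

\paragraph{Nonparametric regression.}
We observe $Y_i=f_0(X_i)+\epsilon_i$ for $i=1,\dots,n$. The pairs $(X_i,\epsilon_i)$ are i.i.d., $X_i$ has an arbitrary law $P_X$ on $[-1,1]^p$, and
\[
\E(e^{u\epsilon_i}\mid X_i)\le e^{u^2\sigma_\epsilon^2/2}\qquad\text{for all }u\in\mathbb R .
\]
Write $\|\cdot\|_2$ for the norm of $L_2(P_X)$, and put $\langle f,h\rangle_n=n^{-1}\sum_if(X_i)h(X_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$. We use the losses
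\[
d^2(f)=\int\bigl(1-e^{-(f-f_0)^2/(8\sigma_\epsilon^2)}\bigr)dP_X,\qquad
\rho_M(f)=\int\min\{(f-f_0)^2,M^2\}\,dP_X .
\]
The first is the squared Hellinger distance when the noise is Gaussian. We always have $\rho_M\le C_{M,\sigma_\epsilon}d^2$, and $8\sigma_\epsilon^2d^2\le\rho_M$ when $M^2\ge8\sigma_\epsilon^2$.

\paragraph{Deep neural network.}
Let $f_\theta$ be a feedforward network with $p$ inputs, $L\ge1$ hidden layers of width $N\ge2$, activation $\sigma(\cdot)$ and an affine output. The vector $\theta\in\mathbb R^T$ lists all weights and biases. The numbers $p,L,N$ may depend on $n$. For a constant $B$, let
\[
\cF(s)=\{f_\theta:\|\theta\|_0\le s,\ \|\theta\|_\infty\le B\}.
\]

\paragraph{Variational inference.}
Given a prior $\pi$, write $K(q)=\KL(q\|\pi)$. Up to an additive constant, the negative evidence lower bound for the Gaussian working likelihood is
\[
\Omega(q)=\frac1{2\sigma_\epsilon^2}\,\E_q\sum_{i=1}^n\{Y_i-f_\theta(X_i)\}^2+K(q).
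\]
A VB posterior in a family $\cQ$ is any measurable choice of $\hq\in\cQ$ with $\Omega(\hq)\le\inf_{\cQ}\Omega+1$.

\section{Sparse variational learning with spike-and-slab prior}

We take the prior and the family $\cQ$ from \citet{Bai}. Under both, the coordinates of $\theta$ are independent, with respective laws
\[
\lambda\,\mathcal N(0,\sigma_0^2)+(1-\lambda)\delta_0
\qquad\text{and}\qquad
\phi_i\,\mathcal N(\mu_i,\sigma_i^2)+(1-\phi_i)\delta_0,\quad \phi_i\in[0,1].
\]
The inclusion probability is the one in their main theorem. For a constant $\delta>0$,
\[
\log(1/\lambda)=\log T+\delta\Lambda,\qquad \Lambda=(L+1)\log N+\log(\sqrt n\,p).
\]
The complexity of $s$ active parameters is $r_n(s)=s\Lambda/n$. Their definition has $\Lambda-\frac12\log s$ in place of $\Lambda$. The two differ by a factor of at most four when $n\ge3$, because $s\le T\le2(L+1)N^2p$.

The posterior mean is $\bar f=\E_{\hq}f_\theta$. When $\|f_0\|_\infty\le F$, we write $[f]$ for $f$ clipped to $[-2F,2F]$ and set
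\[
\hf=\E_{\hq}[f_\theta].
\]
Clipping is applied after fitting and does not enter $\Omega$. Note that $\|[f]-f_0\|_2^2\le\rho_{3F}(f)$.

\section{Theoretical results}

We work under the following conditions.

\begin{cond}\label{c:act}
The activation is 1-Lipschitz and not identically zero. The positive numbers $\delta,\sigma_0,\sigma_\epsilon,B,M,F$ are fixed.
\end{cond}
\begin{cond}\label{c:oracle}
The deterministic comparison network $f^*\in\cF(s^*)$ satisfies $r_n(s^*)\le1$ and $\|f^*-f_0\|_\infty\le M$.
\end{cond}
\begin{cond}\label{c:wide}
$N\ge\sqrt n$ and $N\Lambda/n\to\infty$.
\end{cond}

Condition~\ref{c:oracle} does not require $f^*$ to be a good approximation. Condition~\ref{c:wide} holds whenever $N\ge n$. It also holds for the architecture $L\asymp\log n$, $N\asymp n/\log n$ that \citet{Bai} propose for H\"older functions.

In this section, constants $C$ depend only on the objects in Condition~\ref{c:act}. All statements hold for $n\ge n_0$, where $n_0$ depends on the same objects and, when Condition~\ref{c:wide} is assumed, on its speed of divergence. For $1\le t\le n$, put
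\[
\varepsilon_n^2=\|f^*-f_0\|_2^2+r_n(s^*)+t/n,\qquad H=\log p+10(L+1)\log n .
\]
We always have $H\le C\Lambda\log n$. Under Condition~\ref{c:wide} we have $H\le20\Lambda$.

The first lemma is a contraction bound that also controls the divergence from the prior.

\begin{lem}\label{lem:base}
Under Conditions~\ref{c:act} and~\ref{c:oracle}, with probability at least $1-Ce^{-t}$,
\[
\E_{\hq}\bigl\{d^2(f_\theta)+\|f_\theta-f_0\|_n^2\bigr\}+K(\hq)/n\le C(1+H/\Lambda)\,\varepsilon_n^2 .
\]
\end{lem}

With $t=\log n$ this already implies \eqref{eq:old} under the assumptions made there, for every $N\ge2$. We need it only as a preliminary step.

The second lemma says that $\cQ$ is nearly closed under the addition of a sparse network. Let $\Omega_h(q)$ be $\Omega(q)$ with $f_\theta+h$ in place of $f_\theta$.

\begin{lem}\label{lem:graft}
Assume Conditions~\ref{c:act} and~\ref{c:wide}, and fix $C_1>0$. For any data, any $h\in\cF(s)$ with $r_n(s)\le1$, and any $q\in\cQ$ with $\Omega_h(q)\le C_1n$, there is $q'\in\cQ$ such that
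\[
\Omega(q')\le\Omega_h(q)+Cs\Lambda .
\]
Here $C$ and $n_0$ may also depend on $C_1$.
\end{lem}

\begin{remark}
The cost $Cs\Lambda$ does not grow with the size of the networks drawn from $q$. This is what lets us detect errors far below the contraction rate.
\end{remark}

These lemmas lead to the main theorem.

\begin{thm}\label{thm:main}
Under Conditions~\ref{c:act}--\ref{c:wide}, the following hold with probability at least $1-Ce^{-t}$.

\emph{(a)} Let $\delta>0$ be arbitrary. Simultaneously for all $s$ with $r_n(s)\le1$ and all $h\in\cF(s)$ with $\|h\|_\infty\le M$, and with $r=r_n(s)+t/n$,
\begin{equation}\label{eq:dir}
|\langle\bar f-f_0,h\rangle_n|\le C\bigl(\|h\|_2\sqrt r+r\bigr).
\end{equation}
If $\|f_0\|_\infty\le F$, then also
\begin{equation}\label{eq:transfer}
\Bigl|\int(\hf-f_0)h\,dP_X-\langle\bar f-f_0,h\rangle_n\Bigr|\le C(\varepsilon_n^2+r).
\end{equation}

\emph{(b)} If $\delta\Lambda\ge16(1+2M^2/\sigma_\epsilon^2)H$, then
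\begin{equation}\label{eq:sharp}
\E_{\hq}\,\rho_M(f_\theta)\le\|f^*-f_0\|_2^2+C\{r_n(s^*)+t/n\}.
\end{equation}
For $M^2\ge8\sigma_\epsilon^2$, the right side therefore bounds $8\sigma_\epsilon^2\,\E_{\hq}d^2(f_\theta)$.
\end{thm}

\begin{remark}
Contraction and the Cauchy--Schwarz inequality bound $|\int(\hf-f_0)h\,dP_X|$ by $C\|h\|_2\,\varepsilon_n$. Part (a) gives
\[
\Bigl|\int(\hf-f_0)h\,dP_X\Bigr|\le C\bigl(\|h\|_2\sqrt r+r+\varepsilon_n^2\bigr).
\]
The first-order term involves the complexity of $h$ alone, and the difficulty of estimating $f_0$ enters at second order. The procedure is not told $h$, and no debiasing or sample splitting is used.
\end{remark}

\begin{remark}
Since $\Lambda/H\ge\log N/\{10\log(np)\}$, the requirement in (b) can be met by increasing either $\delta$ or the width. It holds for any given $\delta>0$ once $N$ exceeds a suitable fixed power of $np$.
\end{remark}

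\section{Rates for H\"older classes}\label{sec:rates}

Let $\cH^\alpha$ be the set of functions on $[-1,1]^p$ whose partial derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $F$, and whose derivatives of the highest of these orders are $(\alpha-\lceil\alpha\rceil+1)$-H\"older with constant $F$. For $\beta>0$, define
\[
\|g\|_{-\beta}=\sup_{h\in\cH^\beta}\Bigl|\int gh\,dP_X\Bigr| .
\]
In the next two corollaries the activation is ReLU, $p$ is fixed and $N=n$. The depth $L$ is fixed and exceeds a constant determined by $p$ and the smoothness indices. The procedure depends on these indices in no other way. Constants may depend on $\alpha,\beta,p,L$, but not on $P_X$.

\begin{cor}\label{cor:weak}
For all $\alpha,\beta,\delta>0$,
\[
\sup_{f_0\in\cH^\alpha}\E\|\hf-f_0\|_{-\beta}\le Cn^{-\frac{2\alpha}{2\alpha+p}}+C
\begin{cases}
n^{-\frac{\alpha+\beta}{2\alpha+p}},&\beta<p/2,\\
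n^{-1/2}\log n,&\beta=p/2,\\
\sqrt{\log n/n},&\beta>p/2.
\end{cases}
\]
\end{cor}

\begin{cor}\label{cor:regret}
Let $\alpha>p/2$ and $\delta\ge160(1+18F^2/\sigma_\epsilon^2)$. For every measurable $f_0$ with $\|f_0\|_\infty\le F$,
\[
\E\,\E_{\hq}\|[f_\theta]-f_0\|_2^2\le\inf_{h\in\cH^\alpha}\|h-f_0\|_2^2+Cn^{-\frac{2\alpha}{2\alpha+p}} .
\]
\end{cor}

The remainder in Corollary~\ref{cor:regret} is optimal. For uniform covariates and Gaussian noise, $n^{-2\alpha/(2\alpha+p)}$ is already the minimax squared $L_2$ risk over $f_0\in\cH^\alpha$ \citep{Stone}. The next proposition concerns the sharpness of Corollary~\ref{cor:weak} and of Theorem~\ref{thm:main}(a).

\begin{prop}\label{prop:lower}
Let the noise be $\mathcal N(0,\sigma_\epsilon^2)$ and independent of the covariates. The following hold for some $c>0$.

\emph{(i)} For uniform $P_X$, every estimator has maximal $\|\cdot\|_{-\beta}$-risk over $\cH^\alpha$ at least $cn^{-(\alpha+\beta)/(2\alpha+p)}$.

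\emph{(ii)} In the setting of Corollary~\ref{cor:weak}, the maximal risk of $\hf$ is at least $c\sqrt{\log n/n}$.

\emph{(iii)} There is a sequence of problems satisfying Conditions~\ref{c:act}--\ref{c:wide} in which, with probability tending to one,
\[
\Bigl(\int(\hf-f_0)\,dP_X\Bigr)^2\le C\frac{\log n}n
\qquad\text{and}\qquad
\mathrm{Var}_{\hq}\Bigl(\int f_\theta\,dP_X\Bigr)\ge cn^{-4/5}.
\]
\end{prop}

\begin{remark}
Part (iii) explains why Theorem~\ref{thm:main}(a) is stated for the posterior mean. The mean-field variance of a linear functional can exceed the squared error of its estimate by a power of $n$.
\end{remark}

\section{Conclusion and discussion}

In a wide network, the spike-and-slab VB posterior cannot be improved much by attaching a sparse network to it. This yields minimax rates in weak norms and under misspecification, with no further step in the fitting procedure.

Several questions remain. Corollary~\ref{cor:weak} does not match the lower bounds when $\alpha<\min(\beta,p/2)$, and we have not determined the logarithmic factor at $\beta=p/2$. We do not claim that the width condition or the numerical constant in Theorem~\ref{thm:main}(b) is optimal. Like the theorem of \citet{Bai}, our results concern global optimization of $\Omega$. They do not cover the iterates of the Gumbel-softmax algorithm.

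\newpage
\begin{center}\textbf{\Large Supplementary Document}\end{center}
\appendix

\section{Proofs of theoretical results}

We take $\sigma_\epsilon=1$. The general case follows by measuring responses, function values, $M$ and $F$ in units of $\sigma_\epsilon$, which changes only the unspecified constants. Functions are identified with their vectors of values at $X_1,\dots,X_n$ inside $|\cdot|$ and $\langle\cdot,\cdot\rangle$, the Euclidean norm and inner product of $\mathbb R^n$. Put
\[
\kappa=\delta\Lambda,\qquad \vartheta=\frac H{H+\kappa},\qquad S(q)=\sum_i\phi_i=\E_q\|\theta\|_0 .
\]
We assume $n$ is large enough that $\kappa\ge3$.

We use three standard tail bounds. First, $\E e^{\epsilon_i^2/4}\le\sqrt2$, so $|\epsilon|^2\le6n$ with probability at least $1-e^{-n}$. We work on this event, except in the deterministic Lemma~\ref{lem:graft}. Second and third, for a fixed function $u$ bounded by a constant and any $t>0$, the sub-Gaussian and Bernstein inequalities give
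\begin{equation}\label{eq:tails}
|\langle\epsilon,u\rangle|\le|u|\sqrt{2t},\qquad |u|^2\le2n\|u\|_2^2+Ct
\end{equation}
with probability at least $1-3e^{-t}$. We also use the elementary inequality
\begin{equation}\label{eq:young}
|u+v|^2\le(1+1/n)|u|^2+(1+n)|v|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:base}}

Let $c_\sigma=1+|\sigma(0)|$. Suppose that, under both $\theta$ and $\theta'$, the incoming weights and the bias of each unit in layer $l$ have total $\ell_1$-norm at most $A_l$, where $A_l\ge1$. Then
\begin{equation}\label{eq:lip}
\|f_\theta-f_{\theta'}\|_\infty\le\|\theta-\theta'\|_1\prod_{l=1}^{L+1}(c_\sigma A_l).
\end{equation}
Indeed, the outputs of layer $l$ are bounded by $P_l=\prod_{k\le l}(c_\sigma A_k)$. Their largest difference $D_l$ satisfies $D_l\le A_lD_{l-1}+\eta_lP_{l-1}$, where $\eta_l$ is the $\ell_1$-distance between the parameters of layer $l$. Induction gives $D_l\le P_l\sum_{k\le l}\eta_k$.

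The next lemma is the usual construction of an oracle distribution \citep{Cherief,Bai}.

\begin{lem}\label{lem:plant}
Let $\|\theta'\|_0\le s\le2n$, with $\|\theta'\|_\infty$ bounded by a constant. There is $q^*\in\cQ$, with $\phi_i=1(\theta_i'\ne0)$, such that $K(q^*)\le Cs\Lambda+2$ and $\E_{q^*}\|f_\theta-f_{\theta'}\|_\infty^2\le n^{-2}$.
\end{lem}

\begin{proof}
The inactive coordinates contribute at most $-T\log(1-\lambda)\le2$ to $K(q^*)$. We may therefore assume $s=\|\theta'\|_0\ge1$. On the support, set $\theta_i=\theta_i'+\varrho z_i$ with independent standard normal $z_i$ and $\varrho=e^{-C'\Lambda}$. Choose $C'$ large enough that $(L+1)s\varrho\le1$, and let $\bar z=\|z\|_1/s$.

Apply \eqref{eq:lip} with $A_1=C(p+1)(1+\varrho\|z\|_1)$ and $A_l=C(N+1)(1+\varrho\|z\|_1)$ for $l>1$. This gives
\[
\|f_\theta-f_{\theta'}\|_\infty\le\varrho s\,e^{C\Lambda}\,\bar ze^{\bar z}.
\]
By Jensen's inequality, $\E\bar z^2e^{2\bar z}\le\E z_1^2e^{2|z_1|}<\infty$. The second claim follows for a large constant $C'$. Each active coordinate contributes at most $\log(1/\lambda)+\log(1/\varrho)+C\le C\Lambda$ to $K(q^*)$.
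\end{proof}

Apply this lemma to $f^*$ and use \eqref{eq:young}. We obtain
\begin{equation}\label{eq:basic}
\Omega(\hq)\le\tfrac12|Y-f^*|^2+C(s^*\Lambda+1)\le Cn .
\end{equation}

\paragraph{Size of the networks.}
Let $\pi_1$ be the prior with $\lambda$ replaced by $1/T$. For $q\in\cQ$,
\begin{equation}\label{eq:change}
0\le\KL(q\|\pi_1)=K(q)-\kappa S(q)+\{T-S(q)\}\log\frac{1-\lambda}{1-1/T}\le K(q)-\kappa S(q)+2 .
\end{equation}
The divergence of $\mathcal N(\mu_i,\sigma_i^2)$ from the prior slab is at least $(\mu_i^2+\sigma_i^2)/(4\sigma_0^2)-1/2$. Since $\|\theta\|_1\le\|\theta\|_0+\sum_i\theta_i^2$, it follows that
\begin{equation}\label{eq:size}
S(q)\le\frac{K(q)+2}\kappa,\qquad \E_q(\|\theta\|_0+\|\theta\|_1)\le C\{K(q)+1\}.
\end{equation}

\paragraph{Rounding.}
Let $\Theta_n=\{\theta:\|\theta\|_0+\|\theta\|_1\le n^2\}$. For $\theta\in\Theta_n$, round each coordinate toward zero to a multiple of $n^{-3(L+1)-3}$, and call the resulting network function $R\theta$. For $n\ge c_\sigma$, \eqref{eq:lip} gives $\|R\theta-f_\theta\|_\infty\le1/n$. For $\theta\notin\Theta_n$, set $R\theta=f^*$.

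Let $\cG_s=\{R\theta:\theta\in\Theta_n,\ \|\theta\|_0=s\}$. After permuting hidden units, only the first $n^2$ units of each layer touch a nonzero parameter. Each nonzero parameter then has at most $2(L+1)n^4p$ possible positions and $n^{3(L+1)+6}$ possible rounded values. Hence
\begin{equation}\label{eq:count}
\#\cG_s\le2^{-s}e^{sH}.
\end{equation}

By \eqref{eq:basic}, \eqref{eq:size} and Markov's inequality, $\hq(\Theta_n^c)\le C/n$. This has two consequences.
\begin{itemize}
\item[(R1)] If a functional $Z$ is bounded by $Cn$ and is $Cn$-Lipschitz for the uniform norm, then $|\E_{\hq}Z(R\theta)-\E_{\hq}Z(f_\theta)|\le C$.
\item[(R2)] If $W\in\mathbb R^n$ satisfies $|W-Y|^2\le Cn$, then $\E_{\hq}|R\theta-W|^2\le\E_{\hq}|f_\theta-W|^2+C$.
\end{itemize}
For (R2), use \eqref{eq:young} and \eqref{eq:basic} on $\Theta_n$, and use $|f^*-W|^2\le Cn$ on its complement.

The next lemma is a PAC-Bayes inequality \citep{Catoni}. The reference measure is chosen so that the coefficient of $K(q)$ is less than one.

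\begin{lem}\label{lem:pac}
For each $f$ in the finite range of $R$, let $Z(f)$ be a function of the data with $\E e^{Z(f)}\le1$. For any $t>0$, with probability at least $1-e^{-t}$,
\[
\E_qZ(R\theta)\le\vartheta K(q)+t+3\qquad\text{for all }q\in\cQ .
\]
\end{lem}

\begin{proof}
Let $\Pi_1$ and $Q$ be the images of $\pi_1$ and $q$ under $R$. By \eqref{eq:count}, there is a probability measure $\Pi_2$ giving mass at least $e^{-sH}/4$ to each element of $\cG_s$ and at least $1/2$ to $f^*$. Data processing and \eqref{eq:change} give $\KL(Q\|\Pi_1)\le K(q)-\kappa S(q)+2$. Also $\KL(Q\|\Pi_2)\le HS(q)+\log4$. For $\Pi=(\Pi_1+\Pi_2)/2$ we get
\[
\KL(Q\|\Pi)\le\min\{K(q)-\kappa S(q),\,HS(q)\}+3\le\vartheta K(q)+3,
\]
where the last step averages the two terms with weights $\vartheta$ and $1-\vartheta$. By Markov's inequality, $\int e^Zd\Pi\le e^t$ with probability at least $1-e^{-t}$. The Donsker--Varadhan inequality $\int Z\,dQ\le\KL(Q\|\Pi)+\log\int e^Zd\Pi$ completes the proof.
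\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Write $K=K(\hq)$ and $U=\E_{\hq}|f_\theta-f_0|^2$. Expand the squares in \eqref{eq:basic} and apply \eqref{eq:tails} to $f^*-f_0$. This gives
\[
U-2\langle\epsilon,\bar f-f_0\rangle+2K\le Cn\varepsilon_n^2 .
\]
Let $\nu=(1+\vartheta)/2$. Apply Lemma~\ref{lem:pac} and (R2) to
\[
Z(f)=\nu\langle\epsilon,f-f_0\rangle-\tfrac{\nu^2}2|f-f_0|^2=\tfrac12|\epsilon|^2-\tfrac{\nu^2}2|f-f_0-\epsilon/\nu|^2 .
\]
We obtain $2\langle\epsilon,\bar f-f_0\rangle\le\nu U+2\vartheta K/\nu+Ct$. Both $1-\nu$ and $1-\vartheta/\nu$ are at least $(1-\vartheta)/2$, so
\[
U+K\le\frac{Cn\varepsilon_n^2}{1-\vartheta}=C(1+H/\kappa)\,n\varepsilon_n^2 .
\]
Next take $Z(f)=nd^2(f)-|f-f_0|^2/8$. Then $\E e^{Z(f)}=e^{nd^2(f)}\{1-d^2(f)\}^n\le1$. Lemma~\ref{lem:pac}, (R1) and (R2) give $n\E_{\hq}d^2(f_\theta)\le U/8+K+Ct$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:graft}}

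If $s=0$, take $q'=q$. Assume $s\ge1$, so that $L\le2\Lambda\le2n$.

\paragraph{Step 1: a narrow representation of $h$.}
Fix $z_0$ with $\sigma(z_0)\ne0$. The output bias of $h$ can be replaced by one additional unit in layer $L$ with constant value $\sigma(z_0)$. Delete the hidden units that have no nonzero outgoing weight. Then $h$ is computed by a network with no output bias and with $w_l$ units in hidden layer $l$, where $\sum_lw_l\le2s$. It has at most $2s$ nonzero parameters, all bounded by a constant. By Condition~\ref{c:wide}, $w_l\le2n/\Lambda\le N/8$.

\paragraph{Step 2: finding idle units.}
Call a hidden unit \emph{light} if the probabilities $\phi_i$ of its outgoing weights sum to at most $1/2$ under $q$. By \eqref{eq:size} and Condition~\ref{c:wide},
\[
S(q)\le(C_1n+2)/\kappa\le N/4 .
\]
Every hidden layer therefore contains at least $N/2$ light units.

Call a unit \emph{idle} in a draw $\theta\sim q$ if all its outgoing weights vanish. A light unit is idle with probability at least $1/2$. These events are independent, since distinct units have disjoint sets of outgoing weights.

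In each layer $l$, inspect the light units in a fixed order. For each inspected unit, record which of its outgoing weights vanish. Stop when $w_l$ idle units have been found or the light units are exhausted. Let $\omega$ be the complete record, and call it \emph{successful} if $w_l$ idle units were found in every layer. By Hoeffding's inequality, the probability of failure is at most $Le^{-N/16}\le1/n$.

Given the past, each inspection finds an idle unit with probability at least $1/2$. The expected number of inspections is thus at most $2\sum_lw_l\le4s$. A light unit has at most $N$ outgoing weights, so by concavity one inspection has entropy at most
\[
\sum_i\phi_i\log(e/\phi_i)\le\tfrac12\log(2eN).
\]
The chain rule for entropy gives $\mathrm{Ent}(\omega)\le2s\log(2eN)\le Cs\Lambda$.

\paragraph{Step 3: conditioning.}
The event that the record equals $\omega$ fixes the inclusion variables of certain coordinates and places no restriction on anything else. Hence the conditional law $q_\omega$ belongs to $\cQ$. Its density with respect to $q$ equals $1/q(\omega)$ on that event, which gives
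\[
\sum_\omega q(\omega)K(q_\omega)=K(q)+\mathrm{Ent}(\omega).
\]
The squared-error term is linear in $q$. Therefore $\sum_\omega q(\omega)\Omega_h(q_\omega)\le\Omega_h(q)+Cs\Lambda$. Since $\Omega_h\ge0$, some successful record satisfies
\[
\Omega_h(q_\omega)\le\frac{\Omega_h(q)+Cs\Lambda}{1-1/n}\le\Omega_h(q)+C's\Lambda ,
\]
where we used $\Omega_h(q)\le C_1n$.

\paragraph{Step 4: attaching $h$.}
Place the network of Step 1 on the idle units found by this record, and let $q^*$ be the distribution that Lemma~\ref{lem:plant} assigns to it. Let $I$ consist of the biases and all incoming weights of these units, together with the output weights of those in layer $L$. Define $q'$ to agree with $q^*$ on $I$ and with $q_\omega$ elsewhere. Then $q'\in\cQ$ and $K(q')\le K(q_\omega)+K(q^*)$.

Under $q_\omega$, the chosen units do not affect the output. Under $q'$, no nonzero weight joins them to the other hidden units. The network drawn from $q'$ is therefore distributed as $f_\theta+f_{\theta''}$, with $\theta\sim q_\omega$ and $\theta''\sim q^*$ independent. By \eqref{eq:young} and Lemma~\ref{lem:plant},
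\[
\Omega(q')\le(1+1/n)\Omega_h(q_\omega)+C+K(q^*)\le\Omega_h(q)+Cs\Lambda .
\]
This proves the lemma. \qed

\subsection{Main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\tau=nr=s\Lambda+t$. For $|v|\le1$ we have $vh\in\cF(s)$, and $\Omega_{vh}(\hq)\le Cn$ by \eqref{eq:basic}. Lemma~\ref{lem:graft} and the near-optimality of $\hq$ give $\Omega(\hq)\le\Omega_{vh}(\hq)+C\tau$. The terms $K(\hq)$ cancel, leaving
\[
2v\langle Y-\bar f,h\rangle\le v^2|h|^2+C\tau .
\]
Choose $|v|=\min(1,\sqrt\tau/|h|)$ with the appropriate sign. Then, for all $h$ at once,
\begin{equation}\label{eq:orth}
|\langle Y-\bar f,h\rangle|\le C(|h|\sqrt\tau+\tau).
\end{equation}

The parameter of $h$ lies in $\Theta_n$, because $(1+B)s\le n^2$. So $h$ is within $1/n$ in uniform norm of some $\tilde h\in\cG_{s'}$ with $s'\le s$ and $\|\tilde h\|_\infty\le M+1$. Apply \eqref{eq:tails} to every such $\tilde h$, with $t$ replaced by $t'=t+s'H\le20\tau$. By \eqref{eq:count}, the failure probabilities sum to at most $Ce^{-t}$. Since $|\epsilon|\,|h-\tilde h|\le C$, we obtain
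\[
|\langle\epsilon,h\rangle|\le C(|h|\sqrt\tau+\tau),\qquad |h|\le C(\sqrt n\,\|h\|_2+\sqrt\tau).
\]
Combining these bounds with \eqref{eq:orth} and $\bar f-f_0=\epsilon-(Y-\bar f)$ proves \eqref{eq:dir}.

For \eqref{eq:transfer}, fix $\tilde h$ as above and put $u_f=([f]-f_0)\tilde h$. With $c=1/\{6F(M+1)\}$ we have $c\|u_f\|_\infty\le1/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that both functionals
\[
Z_\pm(f)=\pm c\sum_{i=1}^n\Bigl\{u_f(X_i)-\int u_f\,dP_X\Bigr\}-nc^2\|u_f\|_2^2
\]
satisfy $\E e^{Z_\pm(f)}\le1$. Apply Lemma~\ref{lem:pac} at level $t'$, then (R1), and take the same union bound over $\tilde h$. Since $\|u_f\|_2^2\le Cd^2(f)$, Lemma~\ref{lem:base} gives
\[
\Bigl|\langle\hf-f_0,\tilde h\rangle-n\int(\hf-f_0)\tilde h\,dP_X\Bigr|
\le C\bigl\{n\E_{\hq}d^2(f_\theta)+K(\hq)+\tau\bigr\}\le C(n\varepsilon_n^2+\tau).
\]
Replacing $\tilde h$ by $h$ changes the left side by at most a constant.

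It remains to replace $\hf$ by $\bar f$ in the empirical term. Wherever $f\ne[f]$, the distance from $f$ to $f_0$ is at least $F$ and at least the distance from $f$ to $[f]$. The latter is thus at most $(f-f_0)^2/F$ pointwise. By Lemma~\ref{lem:base},
\[
|\langle\bar f-\hf,h\rangle|\le(M/F)\,\E_{\hq}|f_\theta-f_0|^2\le Cn\varepsilon_n^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\tau=s^*\Lambda+t$, $K=K(\hq)$, and
\[
G=\E_{\hq}|f_\theta-f^*|^2,\qquad A=\langle Y-f^*,\bar f-f^*\rangle .
\]
Inequality \eqref{eq:basic} gives
\begin{equation}\label{eq:one}
G-2A+2K\le C\tau .
\end{equation}
Let $q$ be obtained from $\hq$ by halving the slab means and standard deviations in the output layer. This halves the network, and $K(q)\le K+S(\hq)\log2$. Apply Lemma~\ref{lem:graft} to $q$ and $h=f^*/2$. Its hypothesis holds by \eqref{eq:basic} and \eqref{eq:size}. Near-optimality of $\hq$ yields
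\[
\tfrac12\E_{\hq}|Y-f_\theta|^2\le\tfrac12\E_{\hq}\bigl|Y-\tfrac12(f_\theta+f^*)\bigr|^2+S(\hq)\log2+C\tau .
\]
Expanding the squares and using \eqref{eq:size} with $\kappa\ge3$, we get $\frac32G-2A\le K+C\tau$. Averaging this with \eqref{eq:one} gives
\begin{equation}\label{eq:offset}
\tfrac54G-2A+\tfrac12K\le C\tau .
\end{equation}

For a fixed function $f$, write $g=f-f^*$ and $b=f_0-f^*$, and define
\[
\zeta_i=\tfrac54g(X_i)^2-2\{b(X_i)+\epsilon_i\}g(X_i),\qquad \Delta=\min\{(g-b)^2,M^2\}-b^2 .
\]
The map $x\mapsto\min(x^2,M^2)$ is $2M$-Lipschitz and $\|b\|_\infty\le M$, so $\Delta^2\le4M^2g^2$. Let $\nu=1/(8+16M^2)$, which satisfies $\frac14-2\nu=4\nu M^2$. With all functions evaluated at $X_i$,
\[
\E(e^{-\nu\zeta_i}\mid X_i)\le\exp\bigl[-\nu\{(g-b)^2-b^2+4\nu M^2g^2\}\bigr]\le e^{-\nu\Delta-\nu^2\Delta^2}\le1-\nu\Delta .
\]
The last step uses $e^{-x-x^2}\le1-x$ for $x\le1/2$. Hence
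\[
Z(f)=n\nu\{\rho_M(f)-\|b\|_2^2\}-\nu\sum_i\zeta_i
\]
satisfies $\E e^{Z(f)}\le1$. Up to a term not depending on $f$, the sum $\sum_i\zeta_i$ equals $\frac54|f-W|^2$ with $W=f^*+\frac45(Y-f^*)$. Lemma~\ref{lem:pac}, (R1), (R2) and \eqref{eq:offset} now give
\[
n\nu\{\E_{\hq}\rho_M(f_\theta)-\|b\|_2^2\}\le\nu(\tfrac54G-2A)+\vartheta K+Ct\le(\vartheta-\nu/2)K+C\tau .
\]
The hypothesis of (b) says that $H/\kappa\le\nu/2$. So $\vartheta\le\nu/2$, and \eqref{eq:sharp} follows.
\end{proof}

\subsection{Proofs of the corollaries}

We use the fixed-depth case of the approximation theorem of \citet{Nagler}:
\begin{quote}
For all $\alpha>0$ and $p\ge1$ there is a constant $A$ with the following property. For every integer $w\ge2$, each function in the unit $\alpha$-H\"older ball on $[0,1]^p$ is within $A(w^2\log w)^{-\alpha/p}$, in uniform norm, of a ReLU network with depth at most $A$, width at most $Aw$ and parameters bounded by $A$.
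\end{quote}
Take $w=\lceil2^{j/2}\rceil$ and rescale the input and output. Extend the depth to $L$ by passing the positive and negative parts of the output through the remaining layers. For a large constant $B$, every $h\in\cH^\alpha$ then has approximations $h_j$, for $j\ge1$ with $2^j\le n/\log n$, such that
\begin{equation}\label{eq:approx}
h_j,\ h_j-h_{j-1}\in\cF(C2^j),\qquad \|h-h_j\|_\infty+\|h_j-h_{j-1}\|_\infty\le C(j2^j)^{-\alpha/p}.
\end{equation}
Here $h_0=0$, and differences are realized by placing two networks side by side.

In the present setting $\Lambda\asymp\log n$ and $H\le10\Lambda$. Choose $J$ with $J2^J\asymp n^{p/(2\alpha+p)}$, so that $J\asymp\log n$, and take $t=\log n$. The losses are bounded, so the exceptional events contribute $O(1/n)$ to the expectations.

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Let $f^*$ be the $J$th approximation of $f_0$, and let $M$ be a large constant. Then $\varepsilon_n^2\le Cn^{-2\alpha/(2\alpha+p)}$. Lemma~\ref{lem:base} and Jensen's inequality give $\|\hf-f_0\|_2\le C\varepsilon_n$.

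For $h\in\cH^\beta$, use \eqref{eq:approx} with $\beta$ in place of $\alpha$. Apply \eqref{eq:dir} to each $h_j-h_{j-1}$ with $j\le J$, apply \eqref{eq:transfer} once to $h_J$, and apply the Cauchy--Schwarz inequality to $h-h_J$. Uniformly in $h$,
\[
\Bigl|\int(\hf-f_0)h\,dP_X\Bigr|\le C\sum_{j=1}^J\Bigl\{(j2^j)^{-\beta/p}\sqrt{\frac{2^j\log n}n}+\frac{2^j\log n}n\Bigr\}+C\varepsilon_n^2+C\varepsilon_n(J2^J)^{-\beta/p}.
\]
The terms $2^j\log n/n$ sum to $O(n^{-2\alpha/(2\alpha+p)})$, and the last term is $O(n^{-(\alpha+\beta)/(2\alpha+p)})$. For the remaining sum there are three cases. If $\beta<p/2$, it has the order of its last term, which is $n^{-(\alpha+\beta)/(2\alpha+p)}$. If $\beta=p/2$, it is $O(\sqrt{J\log n/n})$. If $\beta>p/2$, it is $O(\sqrt{\log n/n})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Fix $h\in\cH^\alpha$. Comparing with $h_J$ alone would leave a cross term of first order in $\|h-h_J\|_2$. We remove it by a sampling argument in the manner of Maurey.

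Put $a=\alpha/p>1/2$ and $D_j=2^j\log n$, so that $D_J\asymp n^{1/(2a+1)}$. Let $J'$ be the largest index with $D_{J'}\le cn$, for a small constant $c$. For $J<j\le J'$, set
\[
\eta_j=2^{-(j-J)(a+1/2)}\asymp\sqrt n\,D_j^{-a-1/2}.
\]
These numbers sum to at most one. Let $g$ equal $h_J+(h_j-h_{j-1})/\eta_j$ with probability $\eta_j$, and $h_J$ with the remaining probability. The mean of $g$ is $h_{J'}$.

We first check Condition~\ref{c:oracle}. Summing $2^j$ copies of the positive and negative parts of a scalar multiplies it by any prescribed factor in $[0,2^j]$. This uses a bounded number of layers and $O(2^j)$ weights bounded by one. Since $1/\eta_j\le(2^j)^{a+1/2}$, the $j$th value of $g$ lies in $\cF(C2^j)$ when $L$ is a large constant. Its complexity is at most $CD_j/n$. Since $j\asymp\log n$, \eqref{eq:approx} also gives $\|h_j-h_{j-1}\|_\infty/\eta_j\le C\sqrt{D_j/n}$. For small $c$, every value of $g$ therefore satisfies Condition~\ref{c:oracle} with $M=3F$.

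Let $s_g$ be the sparsity bound just obtained for $g$. The bias--variance decomposition gives
\begin{align*}
\E_g\{\|g-f_0\|_2^2+Cr_n(s_g)\}
&\le\|h_{J'}-f_0\|_2^2+\frac{CD_J}n+C\sum_{j>J}\Bigl(\frac{D_j^{-2a}}{\eta_j}+\frac{\eta_jD_j}n\Bigr)\\
&\le\|h-f_0\|_2^2+Cn^{-a}+\frac{CD_J}n+\frac C{\sqrt n}\sum_{j>J}D_j^{1/2-a}\\
&\le\|h-f_0\|_2^2+Cn^{-2a/(2a+1)} .
\end{align*}
Some deterministic value $f^*$ of $g$ satisfies the same bound. The assumption on $\delta$ allows us to apply Theorem~\ref{thm:main}(b) to it with $M=3F$. Taking the infimum over $h$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Part (i).}
This is the standard hypercube argument; compare \citet{Liang}. Let $k=\lceil n^{1/(2\alpha+p)}\rceil$. Let $\psi_1,\dots,\psi_{k^p}$ be translates, with separated supports, of a fixed smooth bump rescaled to width of order $1/k$. For a small constant $c$ and every sign vector $v$,
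\[
f_v=ck^{-\alpha}\sum_iv_i\psi_i\in\cH^\alpha,\qquad ck^{-\beta}\sum_iv_i\psi_i\in\cH^\beta .
\]
For any estimator $\tilde f$, it follows that
\[
\|\tilde f-f_v\|_{-\beta}\ge ck^{-\beta}\sum_i\Bigl|\int(\tilde f-f_v)\psi_i\,dP_X\Bigr|\ge c'k^{-\alpha-\beta-p}\,\#\Bigl\{i:v_i\int\tilde f\psi_i\,dP_X\le0\Bigr\}.
\]
Sign vectors differing in one place give laws of the data with Kullback--Leibler divergence at most $Cc^2nk^{-2\alpha-p}\le1$. By Assouad's lemma, the expected count is at least a constant times $k^p$ for some $v$.

\paragraph{Part (ii).}
Let $f_0$ be the constant $z=c\sqrt{\log n/n}$. Take $f^*=0$, $s^*=0$ and $t$ a large constant. By Lemma~\ref{lem:base} and \eqref{eq:size}, with probability at least $1/2$,
\[
\hq(\theta\ne0)\le S(\hq)\le Cc^2,\qquad \E_{\hq}\|[f_\theta]\|_2^2\le Cz^2
\]
for large $n$, where $C$ does not depend on $c$. Since $f_\theta=0$ at $\theta=0$, the Cauchy--Schwarz inequality gives $|\int\hf\,dP_X|\le Ccz\le z/2$ for small $c$. Testing against the constant $F\in\cH^\beta$ shows that $\|\hf-f_0\|_{-\beta}\ge Fz/2$.

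\paragraph{Part (iii).}
Take $\sigma(x)=x$, $L=1$, $N=n$, $p=\lfloor n^{1/5}\rfloor$ and $B=M=F=1$. Let $P_X$ be uniform on $[1/2,1]^p$, and let $f_0(x)=f^*(x)=p^{-1}\sum_jx_j$, so that $s^*=p+1$. With $t=\log n$ we have $\varepsilon_n^2\le Cp\log n/n$. Theorem~\ref{thm:main}(a) with $h=1$ gives the first claim.

The function $f_\theta$ is affine with slopes $b_j=\sum_uc_uw_{uj}$, where $w_{uj}$ are the input weights and $c_u$ the output weights. By entrywise Hoeffding bounds, the empirical covariance matrix of the covariates has smallest eigenvalue at least $1/100$ with probability tending to one. Lemma~\ref{lem:base} and \eqref{eq:size} then give
\[
\E_{\hq}\sum_j(b_j-1/p)^2\le Cp\log n/n=o(p^{-2}),\qquad \E_{\hq}\|\theta\|_1\le Cp\log n .
\]
Let $\mathcal U=\{u:\E_{\hq}c_u^2\ge1/n\}$. By independence, the contribution to $b_j$ of the units outside $\mathcal U$ has mean absolute value at most $n^{-1/2}\E_{\hq}\|\theta\|_1=o(1/p)$. For each $j$, some $w_{uj}$ with $u\in\mathcal U$ is therefore nonzero with $\hq$-probability at least $1/2$. Hence
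\[
\sum_j\sum_{u\in\mathcal U}\phi_{uj}\ge p/2 .
\]

With the other variational parameters fixed, $\Omega$ depends on the slab variances of the input weights through
\[
\frac12\sum_{u,j}\phi_{uj}\Bigl(\frac{\sigma_{uj}^2}{v_{uj}}-\log\sigma_{uj}^2\Bigr),\qquad
\frac1{v_{uj}}=\sigma_0^{-2}+\E_{\hq}c_u^2\sum_iX_{ij}^2 .
\]
If $\sigma_{uj}^2<v_{uj}/2$, replacing it by $v_{uj}$ lowers $\Omega$ by at least $\phi_{uj}(\log2-\frac12)/2$. By near-optimality, the $\phi_{uj}$ of all such coordinates sum to at most $11$. For $u\in\mathcal U$ we have $v_{uj}\E_{\hq}c_u^2\ge1/\{n(1+\sigma_0^{-2})\}$. Conditioning on everything except the Gaussian parts of the input weights, and using $\int x_j\,dP_X=3/4$, we obtain
\[
\mathrm{Var}_{\hq}\Bigl(\int f_\theta\,dP_X\Bigr)\ge\frac9{16}\sum_{u,j}\phi_{uj}\sigma_{uj}^2\,\E_{\hq}c_u^2\ge\frac{c\,(p/2-11)}n\ge c'n^{-4/5}.
\]
This completes the proof. \qed

\end{document}
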